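# SHARP MOMENT CONDITIONS FOR THE STABILITY OF CONTINUOUS GRADIENT ADJUSTMENT OF DYNAMIC SYSTEM PARAMETERS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the output error method, in which the parameters of a model are moved along an approximate gradient while the model runs. The method is also known as the MIT rule and as real-time recurrent learning. Bekey and McGhee [1, Section 2.5] asked for a general theorem guaranteeing that a sufficiently small gain makes it locally stable. Such theorems have since been proved for models which forget their initial state at a uniform rate. Here the model need only forget it with probability one, and the answer then depends on the moments of its transition matrix. We assume throughout that the desired response can be matched exactly. Stability refers to the Lyapunov exponent $\lambda(k)$ of the linearized loop at gain $k$.

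The first part treats stationary ergodic inputs. If the model is exponentially stable in mean square and its regression matrix is positive definite, every small gain is stabilizing. No lower moment will do. For each $q<2$ we construct a first-order model with one parameter and bounded coefficients, exponentially stable in the $q$-th moment, whose loop is unstable at **every** positive gain.

The second part contains the main result. It concerns coefficients which are independent and identically distributed on successive time intervals and satisfy nondegeneracy conditions. Let $\alpha$ be the order at which the moments of the transition matrix cease to decay, and suppose $1/2<\alpha<2$. With one parameter,

$$\lambda(k)=\big(c\cot(\pi\alpha/2)+o(1)\big)\,k^{\alpha/2},\qquad c>0,$$

so the threshold for such inputs is the **first** moment. If $\alpha<1$, all small gains are unstable, whatever the order of the model, the number of parameters and the fixed gain matrix. If $1<\alpha<2$, stability can be lost merely by adding parameters.

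The final part shows that a known correction to the model equation removes the instability. The main result is proved in the appendix.

## 2. CONTINUOUS ADJUSTMENT WITH STATIONARY INPUTS

### 2.1 The Adjustment Loop and Its Exponent

Let the model have state $y\in\mathbb R^n$, parameters $p\in\mathbb R^m$, input $r(t)$ and output $H(y,r)$. The output error method is

$$\dot y=F(y,r;p),\qquad \dot u=F_yu+F_p,\qquad \dot p=-kK(H_yu)'(H-y_d). \tag{1}$$

Here $u$ is the matrix of influence coefficients, $K$ is symmetric positive definite, and a prime denotes transposition. A linear change of parameters makes $K=I$, and we assume this has been done.

Suppose that $y_d=H(y_*,r)$, where $y_*$ solves the model equation with $p=p_*$. The pair $(r,y_*)$ is stationary and ergodic under integer time shifts. The first and second derivatives of $F$ and $H$ in $(y,p)$ are uniformly bounded within a fixed distance of $(y_*(t),p_*)$.

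Write $A,B,C$ for $F_y,F_p,H_y$ along this solution, and $\Phi(t,s)$ for the transition matrix of $A$. We always assume that the top Lyapunov exponent of $\Phi$ is negative. The stationary influence matrix is then

$$U(t)=\int_{-\infty}^t\Phi(t,s)B(s)\,ds .$$

The linearized equations for $x=y-y_*$ and $\theta=p-p_*$ are

$$\dot x=Ax+B\theta,\qquad \dot\theta=-kU'C'Cx. \tag{2}$$

They are exact when $F$ and $H$ are affine in $(y,p)$ and $u(0)=U(0)$.

Call the model **$q$-stable** if $E|\Phi(t,s)|^q\le ce^{-\delta(t-s)}$ for some $\delta>0$ and all $t\ge s$. This implies $E|U(0)|^q<\infty$. The letter $c$ denotes positive constants, independent of $k$, which may change from line to line.

Put $w=k(1+|U|)$, so that $|\dot w|\le cw$. Treating $w\le1$ and $w\ge1$ separately in Eq. (2) gives

$$\Big|\frac d{dt}\log\big(|\theta|+\min(w,\sqrt w)\,|x|\big)\Big|\le c(1+\sqrt w). \tag{3}$$

Hence the multiplicative ergodic theorem [2] applies whenever $E|U(0)|^{1/2}<\infty$, as it does in Theorems 1–3. We let $\lambda(k)$ be the top exponent of Eq. (2). It is the growth rate of the solution from almost every initial vector.

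A negative exponent gives local convergence of Eq. (1). That is, for almost every input and each $u(0)$, all solutions starting near enough to $(y_*(0),p_*)$ converge exponentially. To see this, put $Z=(y-y_*,p-p_*)$, $\zeta=u-U$ and $v=1+|U|+|\zeta|$. Then $Z$ satisfies Eq. (2) with remainder $O(v|Z|^2+|\zeta||Z|)$, and $\dot\zeta=A\zeta+O(v|Z|)$. For some $\mu>0$, both transition matrices are almost surely $O(e^{-\mu(t-s)+\mu s/20})$, and $|U(t)|=O(e^{\mu t/20})$.

Suppose that $t_0$ is large and $|Z(t_0)|,|\zeta(t_0)|\le e^{-0.9\mu t_0}$. Variation of constants shows that the bounds $|Z|\le e^{-\mu t/2}$ and $|\zeta|\le e^{-\mu t/3}$ persist for all $t\ge t_0$. The condition at $t_0$ holds for small $Z(0)$ by continuous dependence.

### 2.2 Earlier Stability Results

Averaging establishes small-gain stability for uniformly stable models under persistent excitation [3]. Mareels et al. [4] analyze instabilities of the MIT rule caused by large gain or by a mismatched model. Neither cause is needed for the instability found here.

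For nonlinear models, Massé and Ollivier [5] prove local convergence when every sufficiently long product of state Jacobians along the target trajectory is a contraction. Lam, Sirignano and Spiliopoulos [6] prove convergence to stationary points for a class of contracting networks. Both papers work in discrete time with decreasing gains and allow a residual error, so their results are not special cases of ours.

Uniform contraction keeps the influence coefficients bounded. Without it, they obey an affine recursion of the type which Kesten [7] and Goldie [8] showed to have power tails. Dong, Light and Tong [9] note such tails for sensitivity processes and prove fractional moment bounds. I know of no earlier determination of their effect on the stability of Eq. (2).

### 2.3 Existence of a Stabilizing Gain

**Theorem 1.** *Suppose the model is 2-stable and $S=E\int_0^1U'C'CU\,dt$ has least eigenvalue $s_0>0$. Then $\limsup_{k\to0}\lambda(k)/k\le-s_0$.*

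**Proof.** This is an averaging argument with a weighted norm on the past. For small $\varepsilon>0$, Minkowski's inequality shows that

$$V(t)=\int_{-\infty}^t|\Phi(t,s)|e^{\varepsilon(t-s)}ds$$

has bounded second moment. Put

$$M(t)=\max\Big\{e^{-\varepsilon t}|x(0)|,\ \sup_{0\le s\le t}e^{-\varepsilon(t-s)}|\theta(s)|\Big\}.$$

Since $|\Phi(t,0)|\le cV(t)e^{-\varepsilon t}$, variation of constants gives $|x|\le cVM$. For $t\ge t_0$ it also gives

$$|x(t)-U(t)\theta(t_0)|\le cV(t)\Big(e^{-\varepsilon(t-t_0)}M(t_0)+\sup_{[t_0,t]}|\theta-\theta(t_0)|\Big).$$

Fix a small $\tau>0$. Consider a block $[t_0,t_0+L]$ with $t_0$ an integer and $L=\lfloor\tau/k\rfloor$, and let $Y$ be the integral of $kV^2$ over it. By Gronwall's inequality, $|\theta-\theta(t_0)|\le(e^{cY}-1)M(t_0)$ on the block. Hence $M(t_0+L)\le e^{cY}M(t_0)$, and

$$\Big|\theta(t)-\Big(I-k\int_{t_0}^tU'C'CU\Big)\theta(t_0)\Big|\le cM(t_0)\Big(k\int_{t_0}^\infty V^2e^{-\varepsilon(s-t_0)}ds+Y(e^{cY}-1)\Big).$$

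Let $k\to0$. By the ergodic theorem, $Y$ tends in $L^1$ to a constant times $\tau$. Also $k\int_{t_0}^t(U'C'CU-S)\to0$ in probability, uniformly on the block. Thus, with probability tending to one,

$$|\theta(t)|\le\big(1-s_0k(t-t_0)+c\tau^2\big)M(t_0)$$

throughout the block, and so $M(t_0+L)\le(1-s_0\tau+2c\tau^2)M(t_0)$.

Since $Y$ is uniformly integrable, the block increments of $\log M$ are dominated by a stationary sequence with mean at most $-s_0\tau+2c\tau^2+o(1)$. Divide by $kL$, and let $k\to0$ and then $\tau\to0$. ∎

### 2.4 A Model with No Stabilizing Gain

**Theorem 2.** *For every $0<q<2$ there are bounded stationary ergodic scalar coefficients $A,B,C$ such that the model $\dot y=Ay+Bp$, with output $Cy$, is $q$-stable and has $\lambda(k)>0$ for every $k>0$.*

**Proof.** Choose $\beta$ with $\max(q,1)<2\beta<2$, and constants $g\ge9$ and $d>0$ to be fixed below. A coefficient is zero unless a value is specified.

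A *pulse* of height $\tau$ and weight $C_0$ consists of $A=\tau/\lceil\tau\rceil$ for $\lceil\tau\rceil$ time units, then $C=C_0$ for one unit, then $A=-\tau/\lceil\tau\rceil$ for $\lceil\tau\rceil$ units. It restores $U$ and $x$ to their initial values and subtracts $zC_0^2Ux$ from $\theta$, where $z=ke^{2\tau}$.

The coefficients run through independent cycles. In each cycle, draw $\tau$ with $P(\tau>s)=e^{-2\beta s}$ and apply four stages, starting from $U=1$:

1. A pulse of height $\tau$ and weight 1.
2. One unit with $B=-1-1/g$, after which $U=-1/g$.
3. A pulse of the same height and weight $g$.
4. One unit with $A=-d$ and the constant $B$ which returns $U$ to 1.

Take the stationary version of this renewal process. It is ergodic.

We have $\Phi(t,s)\le e^{\tau(t)-dN(s,t)}$, where $\tau(t)$ is the height in the cycle containing $t$ and $N(s,t)$ counts the complete cycles in $[s,t]$. The length-biased variable $\tau(t)$ has exponential moments of all orders below $2\beta$. Cycle lengths have an exponential moment, so $Ee^{-aN(s,t)}$ decays exponentially in $t-s$ for each $a>0$. Hölder's inequality now gives $q$-stability, and also 1-stability.

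Start a cycle with $\theta=1$ and $|x-1|\le1/(g+1)$. After the third stage the state and parameter errors are

$$x_1=x-(1+1/g)(1-zx),\qquad \theta_1=1-\big(2-(g-1)(x-1)\big)z+(g+1)xz^2 .$$

Hence $\theta_1\ge1-3z+gz^2\ge(1+gz^2)/2$, and $|x_1/\theta_1|\le16$ for all $z\ge0$. The last stage multiplies $x-U\theta$ by $e^{-d}$. If $17e^{-d}\le1/(g+1)$, the condition $|x/\theta-1|\le1/(g+1)$ is therefore reproduced, whatever the gain.

Each cycle thus multiplies $\theta$ by at least $1-3z+gz^2$. The logarithm of this factor has mean

$$\beta k^\beta\int_k^\infty\log(1-3z+gz^2)\,z^{-1-\beta}dz. \tag{4}$$

The substitution $z=s/\sqrt g$ and dominated convergence show that the integral over $(0,\infty)$ is positive for large $g$. The integrand is negative below $3/g$ and positive above it. So Eq. (4) is positive for every $k$, and the law of large numbers completes the proof. ∎

## 3. CONTINUOUS ADJUSTMENT WITH INDEPENDENT INPUTS

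### 3.1 The Small-Gain Law

The preceding input was designed to cause trouble. The next theorem shows that small-gain instability needs no such design. We assume the following.

**(H1)** The restrictions of $(A,B,C)$ to the intervals $[j,j+1)$ are independent and identically distributed.

**(H2)** If $n=1$, then $\log\Phi(1,0)$ is not confined to a discrete subgroup of $\mathbb R$. If $n>1$, the support of $\Phi(1,0)$ generates a semigroup whose Zariski closure contains $SL(n,\mathbb R)$.

**(H3)** $C$ is not almost everywhere zero, and there is no $\theta\ne0$ for which $U(0)\theta$ is almost surely constant.

Condition (H1) holds for models affine in $(y,p)$ whose input is an independent sample held over each interval. With such an input it also holds for nonlinear models when $y_*$ is an equilibrium. All three conditions are unaffected by the choice of $K$.

Put $\kappa(q)=\lim_j\big(E|\Phi(j,0)|^q\big)^{1/j}$. The **index** of the model is the positive root $\alpha$ of $\kappa(\alpha)=1$. The function $\kappa$ is log-convex and is less than one for small $q>0$. Hence the model is $q$-stable exactly when $q<\alpha$.

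**Theorem 3.** *Assume (H1)–(H3) and $1/2<\alpha<2$. As $k\to0$, the following hold with constants $c>0$ depending on the model.*

*(a) If $m=1$, then $\lambda(k)=\big(c\cot(\pi\alpha/2)+o(1)\big)k^{\alpha/2}$.*

*(b) If $\alpha<1$, then for any $n$ and $m$ we have $c^{-1}k^{\alpha/2}\le\lambda(k)\le ck^{\alpha/2}$ for all small $k$.*

*(c) Suppose $n=1$, $m\ge2$, and $(A,BO,C)$ has the same law as $(A,B,C)$ for every orthogonal matrix $O$. Then $\lambda(k)=(cI_m+o(1))k^{\alpha/2}$. Here $I_m$ is the mean of $\cos\big(\tfrac\alpha2(\pi-\vartheta)\big)$ under the probability density on $[0,\pi/2]$ proportional to $\cos^{\alpha/2}\vartheta\,\sin^{m-2}\vartheta$.*

Put $I_1=\cos(\pi\alpha/2)$. Raising $m$ multiplies the density in (c) by an increasing function, and the quantity averaged is increasing in $\vartheta$. Hence $I_m$ increases strictly with $m$, and its limit is $\cos(\pi\alpha/4)>0$. For $1<\alpha<2$ these models therefore have a critical number of parameters, below which small gains are stable and above which they are unstable.

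### 3.2 The Origin of the Instability

The following picture explains the result but is not used in the proof. Occasionally the input makes the model expand for a long time. During such a burst, $x$ is close to $U$ times the parameter error at the *start* of the burst, and it hardly responds to the corrections being made. With one parameter and burst energy $\mathcal E=\int|CU|^2dt$, the error is multiplied by $1-k\mathcal E$. An exact gradient would give $e^{-k\mathcal E}$.

Bursts with energy above $s$ occur at a rate proportional to $s^{-\beta}$, where $\beta=\alpha/2$. Their net effect is governed by

$$\int_0^\infty\log|1-s|\,\beta s^{-1-\beta}ds=\pi\cot\pi\beta .$$

Lowering the gain makes useful corrections and overshoots rarer in the same proportion.

Derrida and Hilhorst [10] predicted a fractional power law for the exponent of certain products of positive $2\times2$ matrices. Genovese, Giacomin and Greenblatt [11] proved it by a contraction argument for those matrices. In Eq. (2) the dimension is arbitrary, the coupling is itself heavy-tailed, and there is no positivity. The main difficulty is that a burst can nearly annihilate the parameter error.

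### 3.3 An Example

Take $\dot y=r(t)y+p$ with output $y$. Let $r$ be constant on each unit interval, with independent values uniform on $[-a,1]$, where $a>1$. Then (H1)–(H3) hold and $\kappa(q)=(e^q-e^{-aq})/(q(1+a))$. The model is almost surely exponentially stable, and on every finite record the squared-error criterion is a strictly convex quadratic in $p$. Table 1 follows from Theorems 1 and 3.

**Table 1. Small-Gain Behavior of a First-Order Model**

| $a$ | $\kappa(1/2)$ | $\kappa(1)$ | $\kappa(2)$ | Index | $\lambda(k)$ as $k\to0$ |
|---|---|---|---|---|---|
| 3 | 0.713 | 0.667 | 0.923 | $\alpha>2$ | $\le-ck$ |
| 2 | 0.854 | 0.861 | 1.228 | $1<\alpha<2$ | $\sim-ck^{\alpha/2}$ |
| 1.3 | 0.980 | 1.063 | 1.590 | $1/2<\alpha<1$ | $\sim+ck^{\alpha/2}$ |

## 4. COMPENSATION OF THE APPROXIMATE GRADIENT

Replace the first part of Eq. (1) by $\dot y=F+u\dot p$. This correction, and the change of variable used below, come from the theory of adaptive observers; see Zhang [12].

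**Proposition.** *In the setting of Section 2.1, suppose that no fixed $\theta\ne0$ has $CU\theta=0$ almost everywhere. Then, for every $k>0$, all solutions of the linearized compensated loop almost surely decay exponentially. No moment condition is needed.*

**Proof.** With $\eta=x-U\theta$ the equations become

$$\dot\eta=A\eta,\qquad \dot\theta=-kU'C'C(U\theta+\eta).$$

The transition matrix $\Pi$ of $-kU'C'CU$ has norm at most one. Its norm over $[0,L]$ equals one only if $CU$ annihilates a nonzero vector throughout that interval.

The spaces of vectors annihilated on $[j,\infty)$ increase with $j$ and have stationary dimension. By ergodicity they are all equal to one fixed space, which is zero by hypothesis. Hence $g_j=\min(1,-\log|\Pi(j+L,j)|)$ has positive mean for some integer $L$. Averaging over the $L$ partitions into blocks gives

$$\log|\Pi(t,s)|\le-L^{-1}\sum_{s\le j\le t-L}g_j\le-\mu(t-s)+o(t),$$

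with $\mu>0$, uniformly in $0\le s\le t$.

The stationary sequence $\log(1+|U(j)|)$ has bounded increments, so it is $o(j)$. Since $\eta$ decays exponentially, variation of constants finishes the proof. ∎

## 5. CONCLUSIONS

Among moment conditions valid for all stationary ergodic inputs, mean-square stability is the weakest that yields the existence theorem requested in [1]. For independent coefficients satisfying (H2), (H3) and $1/2<\alpha<2$, small gains stabilize a one-parameter loop if $\alpha>1$ and stabilize no loop if $\alpha<1$. The cause is the lag in the approximate gradient, since the compensated loop is stable at every gain.

The sign of the exponent at $\alpha=1$ with one parameter remains open. So do the cases $\alpha=2$ and $\alpha\le1/2$, and the extension of Theorem 3 to Markov-dependent coefficients.

## APPENDIX

### Proof of the Small-Gain Law

Assume the hypotheses of Theorem 3 and put $\beta=\alpha/2<1$. Let $\mathcal F_j$ be generated by the coefficients before time $j$.

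The plan is to measure a state by the expected logarithm of the parameter error that would eventually remain if the forcing $B\theta$ were removed. This quantity is a martingale for the unforced motion, so only the effect of the forcing has to be estimated. The comparison is in the spirit of Goldie's method [8].

### A.1 Tail Estimates

We use the following case of Theorem C of Guivarc'h and Le Page [13].

*Let $X_{j+1}=M_jX_j+b_j$, where the pairs $(M_j,b_j)$ are independent and identically distributed and $M_j,M_j^{-1},b_j$ are bounded. Suppose the linear parts have negative top exponent and index $a>0$. Suppose they generate a strongly irreducible semigroup containing a matrix with a simple dominant eigenvalue; in dimension one, suppose they are non-arithmetic. Suppose finally that the affine maps have no common fixed point. Then the stationary law satisfies $t^aP(X/t\in\cdot)\to\nu$ weakly away from the origin. The measure $\nu$ is nonzero, homogeneous, and invariant under convolution with the law of $M_j$.*

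In dimension above one, the condition on the semigroup depends only on its Zariski closure [13, Section 1]. Invariance and irreducibility imply that the support of $\nu$ spans the space.

By (H2) and (H3), the theorem applies to $U(j)e$ for each unit vector $e$. Thus, for large $t$,

$$c^{-1}t^{-\alpha}\le P(|U(0)e|>t)\le P(|U(0)|>t)\le ct^{-\alpha}. \tag{5}$$

The lower bound is uniform in $e$, by compactness and the upper bound.

Next consider the Gramian

$$G(t)=\int_t^\infty\Phi(s,t)'C'C\Phi(s,t)\,ds,\qquad G=G(0).$$

It satisfies a backward affine recursion with linear part $G\mapsto\Phi'G\Phi$, which has norm $|\Phi|^2$ and hence index $\beta$. The action of $SL(n,\mathbb R)$ on symmetric matrices is strongly irreducible and contains elements with a simple dominant eigenvalue.

A fixed point of the recursion would be a nonzero constant matrix with $G\succeq\Phi'G\Phi\succeq0$. Its kernel would be invariant, hence zero. The matrices $\Phi(j,0)$ would then be bounded and tend to zero, contradicting $\kappa(\alpha)=1$. Therefore

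$$t^\beta P(G/t\in\cdot)\to\nu=\beta s^{-1-\beta}ds\otimes\nu_1 \tag{6}$$

in polar coordinates. The support of $\nu_1$ consists of positive semidefinite matrices and spans all symmetric matrices. It follows that $v_1'Gv_2$ is nonconstant for all nonzero vectors $v_1,v_2$, and that

$$\nu\{G:v'Gv>1\}=\int(v'Gv)^\beta\nu_1(dG)\ge c^{-1}|v|^\alpha. \tag{7}$$

Put $\Phi_N=\Phi(N,0)$ and $U_N^0=\int_0^N\Phi(N,s)B\,ds=U(N)-\Phi_NU(0)$. For large $N$ and all unit vectors $e$,

$$E|\Phi_N|^\alpha\le c,\qquad c^{-1}N\le E|U_N^0e|^\alpha\le E|U_N^0|^\alpha\le cN. \tag{8}$$

For the first bound, note that $G\succeq\Phi_N'G(N)\Phi_N$, with $G(N)$ independent of $\Phi_N$, and apply Eqs. (6), (7) and Fatou's lemma. Eq. (5) then gives $P(|U_N^0|>t)\le ct^{-\alpha}$. Since $|U_N^0|\le e^{cN}$, the last bound follows. Finally, $P(|\Phi_NU(0)|>1)$ is exponentially small in $N$. So the lower bound in Eq. (5) holds for $U_N^0e$, with a new constant, up to an exponentially large value of $t$. This gives the middle bound.

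### A.2 The Free Motion

A *state* is $\xi=(b,u,z,\theta)$, where $b\ge0$, $u$ is an $n\times m$ matrix, $z\in\mathbb R^n$ and $\theta\in\mathbb R^m$. Its *free motion* keeps $b$ fixed and obeys

$$\dot u=Au+bB,\qquad \dot z=Az,\qquad \dot\theta=-u'C'Cz .$$

Define

$$\sigma=(b+|u|)|z|,\qquad \|\xi\|=|\theta|+\sigma,\qquad f=\sigma/\|\xi\| .$$

We consider only states with $\|\xi\|>0$. In unit time, $\sigma$ and $\|\xi\|$ increase or decrease by at most a constant factor $c_0$. Also $\sigma(t)/\sigma(0)\to0$ almost surely, uniformly over states with $\sigma(0)>0$.

The terminal value of $\theta$ is

$$X(\xi)=\theta-(u'G+bQ)z,\qquad Q=\int_0^\infty B(s)'G(s)\Phi(s,0)\,ds .$$

The same formula with truncated Gramians gives $\theta(t)$. Put $\Gamma=1+c\sum_{j\ge0}|G(j)||\Phi_j|$ with $c$ large. Then

$$|G|,|Q|\le\Gamma,\qquad \sup_t|\theta(t)-\theta|\le\sigma\Gamma,\qquad P(\Gamma>t)\le ct^{-\beta}. \tag{9}$$

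For the last bound, Eq. (6) and $\beta<1$ give $E\min(1,a|G|)\le ca^\beta$. Now use subadditivity, the independence of $G(j)$ and $\Phi_j$, and $\sum_jE|\Phi_j|^\beta<\infty$.

Given the past at an integer stopping time $\tau$, the variable $X(\xi)$ has the law of the terminal value from the state $\xi_\tau$. The first lemma uses this to control near-annihilation.

**Lemma 1.** *There is $\gamma_0>0$ such that, for all states and all $0<\delta\le1/4$,*

$$P(|X|\le\delta\|\xi\|)\le c\,\delta^{\gamma_0}f^\beta .$$

**Proof.** We may assume $\sigma>0$.

*Step 1: there are no atoms.* Scale so that $b+|u|=|z|=1$. The set of such triples for which $X$ is nonconstant is open. It contains all triples with $b=0$, and hence all those with $b$ small. If $b>0$, then $u(j)$ converges in law to $bU(0)$, which is unbounded. So $b/(b+|u(j)|)$ becomes small with positive probability. Thus $X$ is never constant.

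The mass of the largest atom is upper semicontinuous under weak convergence. By compactness, $P(X=0)\le p_0<1$ for all states with $\sigma>0$. Hence $P(X=0\mid\mathcal F_j)\le p_0$ for every $j$, and Lévy's zero-one law gives $P(X=0)=0$. Since $\theta$ is arbitrary, compactness now yields

$$\omega(\delta):=\sup_\xi P(|X|\le\delta\sigma)\to0\qquad(\delta\to0).$$

If $f\le1/2$ and $|X|\le\|\xi\|/4$, then $\sigma\Gamma\ge\|\xi\|/4$. Consequently, for all states and $\delta\le1/4$,

$$P(|X|\le\delta\|\xi\|)\le\min\{cf^\beta,\ \omega(\delta/f)\}\le\omega_1(\delta)f^{\beta/2}, \tag{10}$$

where $\omega_1(\delta)\to0$ as $\delta\to0$.

*Step 2: a power bound.* We use a drift inequality of the kind employed by Eskin and Margulis [14]. Let $\tau$ be the first integer time at which $\sigma_\tau\le\chi\sigma$, where $\chi<1$. Given $\mathcal F_\tau$, Eq. (9) gives $|X|\le c\|\xi_\tau\|$ with probability at least $1/2$. Thus, for small $\eta$,

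$$P(\|\xi_\tau\|\le\eta\|\xi\|)\le2\omega_1(c\eta)f^{\beta/2}.$$

Outside this event $f_\tau\le\chi f/\eta$. Choosing first $\eta$ and then $\chi$ small gives $Ef_\tau^{\beta/2}\le\frac12f^{\beta/2}$.

Iteration produces stopping times $\tau_i$ with $Ef_{\tau_i}^{\beta/2}\le2^{-i}$ and $\|\xi_{\tau_i}\|\ge\sigma_{\tau_i}\ge(\chi/c_0)^i\sigma$. Applying Eq. (10) at time $\tau_i$, we obtain

$$P\big(|X|\le\tfrac14(\chi/c_0)^i\sigma\big)\le c2^{-i}.$$

So $\omega(\delta)$ is at most a constant times a positive power of $\delta$. Use the first term of the minimum in Eq. (10) when $f\le\sqrt\delta$, and the second otherwise. For some $\gamma_0>0$, all states and all $\delta>0$,

$$P(|X|\le\delta\|\xi\|)\le c\delta^{\gamma_0}. \tag{11}$$

*Step 3: the factor $f^\beta$.* We may assume $f\le1/2$. Let $\tau$ be the first integer time with $|\theta_\tau-\theta|>\|\xi\|/5$. It is finite on the event in the lemma, and $P(\tau<\infty)\le cf^\beta$ by Eq. (9). Moreover $\|\xi_\tau\|\ge|\theta_{\tau-1}|/c_0\ge\|\xi\|/(4c_0)$. Apply Eq. (11) at time $\tau$. ∎

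Define $W(\xi)=E\log|X(\xi)|$. Lemma 1 and Eq. (9) give

$$\big|W(\xi)-\log\|\xi\|\big|\le c. \tag{12}$$

Along the free motion, $W$ is a martingale at integer times. For two states put

$$d(\xi,\tilde\xi)=|\theta-\tilde\theta|+(|b-\tilde b|+|u-\tilde u|)|z|+(\tilde b+|\tilde u|)|z-\tilde z| .$$

**Lemma 2.** *There is $\gamma$ with $0<\gamma<\min(\beta,1-\beta)$ such that, if $d(\xi,\tilde\xi)\le\varepsilon\|\xi\|$ and $0<\varepsilon\le1/2$, then*

$$|W(\xi)-W(\tilde\xi)|\le c\,\varepsilon^\gamma(f+\varepsilon)^{\beta-\gamma}. \tag{13}$$

*If the states differ only in $\theta$, the bound $c(\varepsilon+\varepsilon^\gamma f^\beta)$ also holds.*

**Proof.** Scale so that $\|\xi\|=1$, and put $\bar f=f+\varepsilon$. Then $|X-\tilde X|\le\varepsilon\Gamma$, $\|\tilde\xi\|\ge1/2$ and $\tilde f\le2\bar f$. It suffices to bound $E\log(1+\varepsilon\Gamma/|X|)$, because the same argument applies to $\tilde X$.

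Let $Y=|X|^{-1}1_{\{|X|<1/8\}}$. By Lemma 1, $EY^s\le EY^{2s}\le c\bar f^\beta$ for some small $s>0$. We have

$$\log(1+\varepsilon\Gamma/|X|)\le\log(1+8\varepsilon\Gamma)+c\min(1,\varepsilon\Gamma)^sY^s .$$

The first term has mean at most $c\varepsilon^\beta$. Split the second according to whether $\varepsilon\Gamma$ exceeds $a=(\varepsilon/\bar f)^{1/2}$. By Cauchy–Schwarz, its mean is at most

$$ca^s\bar f^\beta+c(\varepsilon/a)^{\beta/2}\bar f^{\beta/2}=c\bar f^\beta(a^s+a^{\beta/2}).$$

This proves Eq. (13). If only $\theta$ changes, replace $\Gamma$ by 1 and use $\tilde f\le2f$. ∎

**Lemma 3.** *Uniformly for bounded $u$ and unit vectors $e$,*

$$k^{-\beta}W(0,u,kue,e)\to h(u,e):=\frac{\pi}{\sin\pi\beta}\int|v|^\beta\cos\big(\beta(\pi-\vartheta)\big)\,\nu_1(dG), \tag{14}$$

*where $v=u'Gue$ and $\vartheta$ is the angle between $v$ and $e$.*

**Proof.** The left side is $k^{-\beta}E\log|e-u'(kG)ue|$. Truncate the logarithm from below at $\log\delta$. By Lemma 1, this changes the expression by $O(\delta^{\gamma_0})$. The regions $k|G|<\delta$ and $k|G|>1/\delta$ then contribute $O(\delta^{1-\beta})$ and $O(\delta^\beta\log(1/\delta))$ respectively.

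On the remaining compact region the integrand is jointly continuous in $(u,e,kG)$, so Eq. (6) applies uniformly. Letting $\delta\to0$ gives the limit $\int\log|e-u'Gue|\,\nu(dG)$.

For the radial integration, write $|e-sv|=|1+s\zeta|$ with $\zeta=|v|e^{i(\pi-\vartheta)}$. Take real parts in

$$\int_0^\infty\log(1+s\zeta)\,\beta s^{-1-\beta}ds=\frac{\pi\zeta^\beta}{\sin\pi\beta}.$$

The case $\vartheta=0$ follows by dominated convergence. ∎

### A.3 The Actual Motion

Fix a nonzero deterministic initial vector for Eq. (2), and put

$$\xi_j=(1,U(j),kx(j),\theta(j)),\qquad V(t)=1+\int_{-\infty}^t|\Phi(t,s)|\,ds .$$

Then $|U|\le cV$, the function $V$ changes by a bounded factor in unit time, and $EV(0)^q<\infty$ for $q<\alpha$. Set

$$\rho=\gamma/10,\qquad R=k^{-1/2+\rho},\qquad \ell=\lceil\log^2k\rceil .$$

Call time $j$ *settled* if $V(j)\le R$ and $|x(j)|\le c_1V(j)|\theta(j)|$.

**Lemma 4.** *For a suitable constant $c_1$, all small $k$ and all $j\ge\ell^2$, the probability that $j$ is not settled is at most $k^{\beta-2\rho}$.*

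**Proof.** Consider the event that, on $[j-\ell^2,j]$, we have $V\le R$ and also $|\Phi(t,s)|\le k^3$ whenever $t-s\ge\ell$. Its complement has probability $O(\ell^2R^{-q})$ for each $q<\alpha$. For $q$ near $\alpha$ this is $o(k^{\beta-2\rho})$.

Divide the window into $\ell$ intervals $[i,i+\ell]$. On each, scale so that $\|\xi_i\|=1$, and let $\theta^f$ be the parameter component of the free motion from $\xi_i$. Call the interval successful if $|\theta^f|\le c_2$ on it and $|\theta^f(i+\ell)|\ge1/c_2$.

By Eq. (9), Lemma 1 and the uniform decay of $\sigma$, success has probability at least $1/2$ given $\mathcal F_i$, provided $c_2$ and then $\ell$ are large. So some interval succeeds, except with probability $2^{-\ell}$.

Suppose the first event occurs and $[i,i+\ell]$ is successful. Put $M=\sup_{[i,j]}|\theta|$. On $[i,j]$,

$$x(t)=\Phi(t,i)x(i)+O(V(t)M),\qquad \theta(t)=\theta^f(t)+O(kR^2\ell^2M),$$

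and $kR^2\ell^2\to0$. Since $|x(i)|\le1/k$, we have $|\Phi(t,i)x(i)|\le k^2$ for $t\ge i+\ell$. Hence $\theta^f$ changes by $o(1)$ on $[i+\ell,j]$. It follows that $M\le2c_2$, $|\theta(j)|\ge1/(2c_2)$ and $|x(j)|\le cV(j)$. ∎

### A.4 Evaluation of the Exponent

Fix a large integer $N$. Constants $c_N$ and $O_N$ may depend on $N$, while constants $c$ do not. Let $\xi^f$ be the state reached by the free motion from $\xi_j$ after $N$ units. By the martingale property,

$$E\big[W(\xi_{j+N})-W(\xi_j)\big]=E\Delta,\qquad \Delta=W(\xi_{j+N})-W(\xi^f).$$

We estimate $E\Delta$ as $k\to0$, uniformly in $j\ge\ell^2$. Relabel time $j$ as 0 and write $V=V(0)$. Note that $\Delta$ is unchanged by scaling $(x,\theta)$.

*Case 1: $V>k^{-3/4}$.* Choose $q$ with $\max(1/2,\,2\alpha/3)<q<\alpha$. Eqs. (3) and (12) give

$$|\Delta|\le c_N(1+\sqrt{kV})\le c_N(k^{3/4}V)^q .$$

The contribution to $E\Delta$ is $O_N(k^{3q/4})=o(k^\beta)$.

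*Case 2: $V\le k^{-3/4}$ and the time is not settled.* Scale so that $\|\xi_0\|=1$. By Eq. (3), the norms of both motions stay between $c_N^{-1}$ and $c_N$. Hence $x(t)-\Phi(t,0)x(0)=O_N(1)$ on $[0,N]$, and $d(\xi_N,\xi^f)\le c_NkV$. Lemma 2 gives $|\Delta|\le c_Nk^{\gamma/4}$. By Lemma 4, the contribution is $O_N(k^{\gamma/4+\beta-2\rho})=o(k^\beta)$.

*Case 3: the time is settled.* Scale so that $e=\theta(0)$ is a unit vector. Now $kV^2\le k^{2\rho}$. On $[0,N]$ both motions have $\theta=e+O_N(kV^2)$ and $f=O_N(kV^2)$. Also

$$U(N)=\Phi_NU(0)+U_N^0,\qquad x(N)=\Phi_Nx(0)+U_N^0e+O_N(kV^2),$$

and the last error is at most 1 for small $k$.

Replace the parameter component of both terminal states by $e$. By the second part of Lemma 2, this changes $\Delta$ by at most $c_N(kV^2)^{\beta+\gamma}$. On the event $V\le R$, the mean of this bound is

$$O_N\big(k^{q/2+2\rho(\beta+\gamma-q/2)}\big),$$

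which is $o(k^\beta)$ for $q$ near $\alpha$. It remains to compare the three states

$$\xi^1=(1,U(N),kx(N),e),\qquad \xi^2=(1,U(N),k\Phi_Nx(0),e),\qquad \xi^0=(0,U_N^0,kU_N^0e,e).$$

Put $a=(1+|\Phi_N|)V$ and $w=1+|U_N^0|$. All three states have $\sigma\le ck(a+w)^2$, which tends to zero uniformly. There are two possibilities.

- If $w\le a$, then $d(\xi^1,\xi^2)\le ckaw$ and $|W(\xi^0)|\le c(kw^2)^\beta$.
- If $a\le w$, then $d(\xi^1,\xi^0)\le ckaw$ and $|W(\xi^2)|\le c(ka^2)^\beta$.

The bounds on $|W|$ come from Eq. (13), by comparison with a state having $z=0$. In either case Eq. (13) gives

$$|W(\xi^1)-W(\xi^2)-W(\xi^0)|\le ck^\beta\big(a^{\alpha-\gamma}w^\gamma+a^\gamma w^{\alpha-\gamma}\big).$$

The variable $V$ is independent of $(\Phi_N,U_N^0)$ and has all moments of order below $\alpha$. By Hölder's inequality and Eq. (8), the right side has mean at most $ck^\beta N^{1-\gamma/\alpha}$.

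The matrix $U_N^0$ is bounded and independent of $\mathcal F_0$. Put $h_N(e)=Eh(U_N^0,e)$. Lemma 3 and the three cases give

$$\big|k^{-\beta}E\Delta-E[h_N(e);\ \text{settled}]\big|\le cN^{1-\gamma/\alpha}+o(1).$$

By Fubini's theorem, the deterministic initial vector can be chosen to have growth rate $\lambda(k)$ almost surely. Eq. (3) makes the convergence hold in $L^1$ as well, so Eq. (12) gives $EW(\xi_j)/j\to\lambda(k)$. Sum over successive blocks of length $N$. Since the probability of being settled tends to one,

$$\frac{\min_eh_N}{N}-cN^{-\gamma/\alpha}\le\liminf_{k\to0}\frac{\lambda(k)}{k^\beta}\le\limsup_{k\to0}\frac{\lambda(k)}{k^\beta}\le\frac{\max_eh_N}{N}+cN^{-\gamma/\alpha}. \tag{15}$$

In Eq. (14) we have $|v|\ge e'v=(ue)'G(ue)$. Taking $u=U_N^0$ and using Eqs. (7) and (8), we obtain, uniformly in $e$,

$$c^{-1}N\le E\int|v|^\beta\,\nu_1(dG)\le cN. \tag{16}$$

The three assertions of Theorem 3 now follow.

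**(a)** If $m=1$, then $\vartheta=0$. Thus $h_N$ does not depend on $e$, and it equals $\pi\cot\pi\beta$ times the quantity in Eq. (16). Letting $N\to\infty$ in Eq. (15) shows that $\lambda(k)/k^\beta$ converges to a positive multiple of $\cot\pi\beta$.

**(b)** If $\beta<1/2$, then $\cos(\beta(\pi-\vartheta))\ge\cos\pi\beta>0$. Hence $c^{-1}N\le h_N\le cN$, and Eq. (15) with one large $N$ gives the assertion.

**(c)** The direction of the row vector $U_N^0$ is uniform and independent of its length. Here $|v|=G|U_N^0|^2\cos\vartheta$, and $\vartheta$ has density proportional to $\sin^{m-2}\vartheta$ on $[0,\pi/2]$. Hence $h_N=cI_mE|U_N^0|^\alpha$ for every $e$, and we conclude as in (a). ∎

## REFERENCES

1. Bekey, G. A., and McGhee, R. B., "Gradient Methods for the Optimization of Dynamic System Parameters by Hybrid Computation", in *Computing Methods in Optimization Problems*, Academic Press (1964).

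2. Arnold, L., *Random Dynamical Systems*, Springer (1998), Chapters 3 and 4.

3. Anderson, B. D. O., et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*, MIT Press (1986).

4. Mareels, I. M. Y., Anderson, B. D. O., Bitmead, R. R., Bodson, M., and Sastry, S. S., "Revisiting the MIT Rule for Adaptive Control", IFAC Workshop on Adaptive Systems in Control and Signal Processing, Lund (1986).

5. Massé, P.-Y., and Ollivier, Y., "Convergence of Online Adaptive and Recurrent Optimization Algorithms", arXiv:2005.05645.

6. Lam, S. C.-H., Sirignano, J., and Spiliopoulos, K., "Convergence Analysis of Real-time Recurrent Learning (RTRL) for a Class of Recurrent Neural Networks", arXiv:2501.08040.

7. Kesten, H., "Random Difference Equations and Renewal Theory for Products of Random Matrices", *Acta Math.*, Vol. 131 (1973).

8. Goldie, C. M., "Implicit Renewal Theory and Tails of Solutions of Random Equations", *Ann. Appl. Probab.*, Vol. 1 (1991).

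9. Dong, J., Light, B., and Tong, X., "Computing Stationary Equilibria in Measure-Dependent Markov Systems", arXiv:2609.17584.

10. Derrida, B., and Hilhorst, H. J., "Singular Behaviour of Certain Infinite Products of Random 2×2 Matrices", *J. Phys. A*, Vol. 16 (1983).

11. Genovese, G., Giacomin, G., and Greenblatt, R. L., "Singular Behavior of the Leading Lyapunov Exponent of a Product of Random 2×2 Matrices", *Comm. Math. Phys.*, Vol. 351 (2017); arXiv:1602.03633.

12. Zhang, Q., "Adaptive Observer for Multiple-Input-Multiple-Output (MIMO) Linear Time-Varying Systems", *IEEE Trans. Automat. Control*, Vol. 47 (2002).

13. Guivarc'h, Y., and Le Page, É., "Spectral Gap Properties for Linear Random Walks and Pareto's Asymptotics for Affine Stochastic Recursions", *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 52 (2016); arXiv:1204.6004.

14. Eskin, A., and Margulis, G., "Recurrence Properties of Random Walks on Finite Volume Homogeneous Manifolds", in *Random Walks and Geometry*, de Gruyter (2004).
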